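\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bV}{\bm{V}}

\begin{document}
\title{Solving Systems of Random Quadratic Equations in Linear Time When 22.6\% of Them Are False}
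\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truncated amplitude flow, due to Wang, Giannakis, and Eldar, recovers $\bx\in\R^n$ in linear time from $\cO(n)$ Gaussian equations $\psi_i=|\langle\ba_i,\bx\rangle|$. This paper reaches the same conclusion when an adversary who knows $\bx$ and all the $\ba_i$'s replaces any fraction $p<p_\star=0.2263\ldots$ of the data by arbitrary numbers. The previous best fraction for a polynomial-time method was $0.1185$, attained by semidefinite programming, and even the global minimizer of the $\ell_1$ amplitude loss breaks down at $0.2043$. If only the values of the outliers are adversarial, and their locations are fixed in advance, the same algorithm tolerates every fraction below the information limit $1/2$. The algorithm has two stages. The first applies a weighted orthogonality-promoting step a bounded number of times, each time conditioning on the part of the signal already found. Its analysis rests on a Gaussian inequality showing that no later step is easier to corrupt than the first. The second stage is a generalized gradient iteration that converges geometrically. The constant $p_\star$ is sharp in the low-degree model of computation: at this fraction, an explicit adversary hides the signal from all polynomials of degree $o(n^2/m)$ in the $m$ measurement vectors.
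\end{abstract}

\section{Introduction}

Let $\bx\in\R^n$ be unknown, and let $\ba_1,\ldots,\ba_m$ be known independent $\mathcal{N}(\bm{0},\bI_n)$ vectors, forming the rows of $\bA\in\R^{m\times n}$. Real phase retrieval asks for $\pm\bx$ given the amplitudes $|\ba_i^\T\bx|$. We allow some of these quadratic equations to be false. The data are
\begin{equation}\label{eq:model}
\psi_i=\begin{cases}|\ba_i^\T\bx|+\eta_i,& i\notin\cC,\\ \text{arbitrary},& i\in\cC,\end{cases}
\end{equation}
where $\cC\subseteq[m]:=\{1,\ldots,m\}$ is an unknown set of outliers and $\eta_i$ is noise, of average size $\bar\eta:=\frac1m\sum_{i\notin\cC}|\eta_i|$. Negative data can be replaced by zero without increasing $\bar\eta$, so we take $\psi_i\ge0$. Errors are measured by $\dist(\bz,\bx):=\min\{\|\bz-\bx\|,\|\bz+\bx\|\}$.

The noise and the values of the outliers may depend on $\bA$ and $\bx$ in any way. For the locations there are two standard models. They are \emph{adaptive} if $\cC$ may also depend on $\bA$ and $\bx$, and \emph{fixed} if $\cC$ is chosen before $\bA$ is drawn. The question is how large $|\cC|/m$ can be if $\bx$ is to be found from $\cO(n)$ equations at roughly the cost of reading them.

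\subsection{Prior art}

For $\cC=\emptyset$ and $\bar\eta=0$, Wang, Giannakis, and Eldar \cite[Theorem 1]{taf} proved that the iterates of truncated amplitude flow (TAF) satisfy
\begin{equation}\label{eq:taf}
\dist(\bz_t,\bx)\le\tfrac1{10}(1-\nu)^t\|\bx\|
\end{equation}
for a constant $\nu>0$, with high probability, once $m/n$ exceeds a constant. Each iteration costs $\cO(mn)$ operations. Truncated and reshaped Wirtinger flow have guarantees of the same order \cite{twf,rwf}. The clean problem is by now well understood. Approximate message passing reaches any fixed accuracy from a random start once $m/n$ exceeds about $1.13$ \cite{amp}. Lattice reduction recovers a fixed signal from $n+1$ equations, at a much higher polynomial cost and with exponentially small noise \cite{andoni,szb}. None of these guarantees covers outliers, and a single large $\psi_i$ ruins the norm estimate with which TAF starts.

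For adaptive locations, Hand \cite{hand} showed that a robust form of PhaseLift withstands a small constant fraction of errors. Huang, Li, and Xu \cite{hlx1} found the threshold of this semidefinite program to be about $0.1185$. They also determined the thresholds of the nonconvex $\ell_1$ estimators, which are about $0.1185$ for intensities and $0.2043$ for amplitudes \cite{hlx2}. The latter results concern global minimizers and do not supply an efficient algorithm. Among fast methods, median-truncated Wirtinger flow \cite{mtwf} handles a small constant fraction using $\cO(n\log n)$ equations. The nearly linear-time method of \cite{dong} also handles a small constant fraction, and allows the $\ba_i$'s to be corrupted as well.

For fixed locations, Duchi and Ruan \cite{duchi} combined a robust version of the initialization in \cite{taf} with a prox-linear method, and recovered $\bx$ from $\cO(n)$ equations under a sufficiently small constant fraction of adversarial values. Kim and Lee \cite{kimlee} proved local convergence of a robust alternating minimization for fractions up to $1/4$. To our knowledge, these are the best existing guarantees in the two models.

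\subsection{This paper}

Throughout, $g\sim\mathcal{N}(0,1)$ has density $\varphi$ and upper tail $\bar\Phi$, and $t_\pm:=\max\{\pm t,0\}$. Define $c_\star$ and $p_\star$ by
\begin{equation}\label{eq:pstar}
\E\big[|g^2-1|\,\mathbf{1}_{\{|g^2-1|>c_\star\}}\big]=\tfrac12\E|g^2-1|,\qquad p_\star:=\PP\big(|g^2-1|>c_\star\big).
\end{equation}
Thus $p_\star$ is the smallest probability of an event that carries half of $\E|g^2-1|$. Numerically, $c_\star\approx0.9927$ and $p_\star\approx0.2263$.

We give an algorithm, \emph{conditioned amplitude flow} (CAF), that achieves \eqref{eq:taf} from $\cO(n)$ equations for every outlier fraction below $p_\star$ with adaptive locations, and below $1/2$ with fixed locations. One draw of $\bA$ serves all signals, and the recovery is stable under noise. The fraction $1/2$ cannot be improved by any method. For $p_\star$ we prove a matching lower bound against low-degree polynomials.

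Several ingredients come from earlier work. The first step of our initialization is a form of the orthogonality-promoting method of \cite{taf}. Finding new directions from moments conditioned on those already found is a technique from the learning of multi-index models \cite{chenmeka,dikz}. Selection by the median residual goes back to \cite{lms}. Subgradient methods for robust phase retrieval are studied in \cite{ddp}, with quantile-based step sizes in \cite{zheng}, and our local analysis uses the argument behind the $0.239$ threshold for $\ell_1$ decoding \cite{dmt}. The lower bound follows the moment-matching method \cite{dks} and the low-degree calculation for single-index models \cite{damian}. What is new is the threshold $p_\star$, the weights and the inequality (Lemma~\ref{lem:key}) that allow an algorithm to reach it, and the adversary that matches it.

Section~\ref{sec:alg} describes the two stages, and Section~\ref{sec:main} states the guarantees. Section~\ref{sec:proof} proves them from five lemmas, which are established in the Appendix.

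\section{Conditioned Amplitude Flow}\label{sec:alg}

The algorithm takes a margin $\kappa\in(0,1/5]$, which is a lower bound on the gap between the outlier fraction and its threshold, and a failure probability $\delta\in(0,1/2)$. Both stages use the median residual
\begin{equation}
R(\bz):=\text{the $\lceil m/2\rceil$-th smallest of }\big||\ba_i^\T\bz|-\psi_i\big|,\quad i\in[m].
\end{equation}
Lemma~\ref{lem:median} will show that $R(\bz)$ is comparable to $\dist(\bz,\bx)$, up to the noise level.

\subsection{Generalized gradient stage}

To limit the influence of any one equation, we keep only the sign of its residual. With $\sgn(0):=0$, the iteration is
\begin{equation}\label{eq:iter}
\bz_{t+1}=\bz_t-\frac{\kappa^2}{12}R(\bz_t)\,\partial\ell(\bz_t),\qquad
\partial\ell(\bz):=\frac1m\sum_{i=1}^m\sgn\big(|\ba_i^\T\bz|-\psi_i\big)\sgn(\ba_i^\T\bz)\,\ba_i .
\end{equation}
The direction is a generalized gradient of the $\ell_1$ amplitude loss. Close to $\bx$, almost all signs of $\bA\bz$ are correct, and the problem resembles $\ell_1$ linear decoding, whose threshold exceeds $p_\star$. The main difficulty is to get close to $\bx$.

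\subsection{Conditioned initialization stage}

As motivation, suppose that $\|\bx\|=1$ is known and that there is no noise. Consider the sum of $\frac1m(\ba_i\ba_i^\T-\bI)$ over the indices with $\psi_i>1$. Without outliers, its quadratic form at $\bx$ is about $\frac12\E|g^2-1|$. Corrupting equation $i$ lowers this value by at most $\frac1m|(\ba_i^\T\bx)^2-1|$. By \eqref{eq:pstar}, the value stays positive for outlier fractions below $p_\star$.

This does not make $\bx$ a leading eigenvector, since the adversary can create other large eigenvalues and mix their eigenvectors with $\bx$. However, only boundedly many eigenvalues can be large, so one obtains a subspace of bounded dimension that contains part of $\bx$. Suppose that $\bz$ is this part and that $\sigma=\|\bx-\bz\|$. The conditional mean of $(\ba_i^\T\bx)^2$ given $\ba_i^\T\bz$ is $(\ba_i^\T\bz)^2+\sigma^2$. We repeat the construction with this cutoff:
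\begin{equation}\label{eq:M}
\bM(\bz,\sigma):=\frac1m\sum_{i=1}^m f_i\,(\ba_i\ba_i^\T-\bI),\qquad
f_i:=\frac{\mathbf{1}_{\{\psi_i^2>(\ba_i^\T\bz)^2+\sigma^2\}}}{\omega(\ba_i^\T\bz/\sigma)},
\end{equation}
where
\begin{equation}\label{eq:omega}
\omega(b):=\begin{cases}c_\star(1+b^2),&|b|\le1,\\ 2c_\star+\frac{12}{5}(|b|-1),&|b|>1.\end{cases}
\end{equation}
The weights remove the advantage of corrupting equations with large $|\ba_i^\T\bz|$. The correct pair $(\bz,\sigma)$ is unknown, but it ranges over a set of bounded dimension and can be enumerated on a grid.

The parameters, which we have not tried to optimize, are
\begin{equation}\label{eq:par}
\begin{gathered}
K=\frac{20}{\kappa},\quad \rho_0=\frac{\kappa^3}{20000},\quad \rho=\frac{\kappa^2\rho_0}{90K},\quad \theta=\frac{\kappa\rho^2}{30K^2},\quad \gamma=\frac{\kappa\rho^2}{320K},\quad \tau=\frac{\gamma^2}{6K},\\
N=\Big\lceil\frac{2K^2}{\gamma^2}\Big\rceil,\qquad k=\min\Big\{n,\Big\lceil\frac{36}{\theta^2}\Big\rceil\Big\},\qquad L=\Big\lceil\frac{12}{\theta}\log\frac{nN}{\theta\delta}\Big\rceil .
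\end{gathered}
\end{equation}
Let $\Sigma:=\{\rho,\rho+\tau,\rho+2\tau,\ldots\}\cap[\rho,K]$. For a subspace $\cW$ of dimension $d$, fix an orthonormal basis, and let $\operatorname{net}(\cW)$ consist of the vectors of $\cW$ with norm at most $K$ whose coordinates are multiples of $\tau/\sqrt d$. Rounding toward zero shows that each vector of $\cW$ with norm at most $K$ lies within $\tau$ of $\operatorname{net}(\cW)$.

\begin{algorithm}[h]
\caption{Conditioned amplitude flow (CAF)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bA$, $\bm\psi$, $\kappa$, $\delta$, and an iteration count $T$.
\STATE Set $r=R(\bm0)$. If $r=0$, return $\bm0$. Otherwise divide $\bm\psi$ by $r$ and set $\cL_0=\{\bm0\}$.
\STATE \textbf{For} $l=0,\ldots,N-1$: for each $\bz\in\cL_l$ and $\sigma\in\Sigma$, put $\bM=\bM(\bz,\sigma)$, draw a fresh standard Gaussian $\bm\Xi\in\R^{n\times k}$, and compute
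\[\cW(\bz,\sigma)=\operatorname{span}\{\bz,\bM\bz\}+\operatorname{range}\big((\bM+3\bI)^L\bm\Xi\big).\]
Let $\cL_{l+1}$ be the union of the sets $\operatorname{net}(\cW(\bz,\sigma))$.
\STATE Let $\bz_0$ minimize $R$ over $\cL_0\cup\cdots\cup\cL_N$. Multiply $\bz_0$ and $\bm\psi$ by $r$.
\STATE \textbf{For} $t=0,\ldots,T-1$: apply the update \eqref{eq:iter}.
\STATE \textbf{Output:} $\bz_T$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

To treat both models at once, fix any set $\cC_0\subseteq[m]$ with $|\cC_0|\le(\frac12-\kappa)m$ before $\bA$ is drawn. The algorithm does not know $\cC_0$. Call $\cC$ \emph{admissible} if
\begin{equation}
|\cC|\le(p_\star-\kappa)m\qquad\text{or}\qquad \cC=\cC_0 .
\end{equation}

\begin{theorem}[Exact and stable recovery]\label{thm:main}
For every $\kappa\in(0,1/5]$ there are $c_0,c_1,c_2>0$, with $1/c_0$, $c_1$, and $1/c_2$ bounded by polynomials in $1/\kappa$, such that the following holds. If $m\ge c_1n$, then with probability at least $1-e^{-c_0m}$ the matrix $\bA$ has this property. For every $\bx\in\R^n$, every admissible $\cC$, and all data \eqref{eq:model} with $\bar\eta\le c_2\|\bx\|$, the iterates of Algorithm~\ref{alg} satisfy
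\begin{equation}\label{eq:main}
\dist(\bz_t,\bx)\le\frac1{10}\Big(1-\frac{\kappa^4}{600}\Big)^t\|\bx\|+\frac{160}{\kappa^2}\,\bar\eta,\qquad t=0,1,2,\ldots,
\end{equation}
with probability at least $1-\delta$ over the matrices $\bm\Xi$. The initialization takes at most $C_\kappa\,mn\log(n/\delta)$ arithmetic operations, where $C_\kappa$ depends only on $\kappa$. Each iteration takes $\cO(mn)$ operations.
\end{theorem}

For fixed $\kappa$, $\bar\eta=0$, and $\delta=n^{-2}$, relative accuracy $\epsilon$ therefore costs $\cO(mn\log(n/\epsilon))$ operations, whatever the values of the outliers. We call this linear time, as is customary. The $\log n$ term is the cost of power iterations from a random start, which the initialization of TAF also incurs. If exact eigenvectors are used, as in the statement of \cite[Theorem 1]{taf}, CAF needs no randomness. The case $\cC=\emptyset$, $\bar\eta=0$ of \eqref{eq:main} is the guarantee \eqref{eq:taf}.

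The threshold $1/2$ for fixed locations is optimal. If one half of the data comes from $\bx$ and the other half from $\bx'$, no method can tell which half is false.

For adaptive locations, Lemma~\ref{lem:median} shows that a global minimizer of $R$ succeeds at every fraction below $1/2$. Any obstruction at $p_\star$ must therefore be computational. The next result exhibits one.

\begin{theorem}[Low-degree barrier at $p_\star$]\label{thm:lower}
There is a randomized rule that generates $\psi_i$ from $\ba_i^\T\bx$, independently for each $i$, such that $\PP(\psi_i\ne|\ba_i^\T\bx|)=p_\star$ for unit $\bx$ and the following holds. Let $\PP_1$ be the law of $(\bA,\bm\psi)$ when $\bx$ is uniform on the unit sphere. Let $\PP_0$ be the law under which $\bA$ and $\bm\psi$ have the same marginals but are independent. If $m\ge n$ and $mD\le n^2/110$, then
\begin{equation}\label{eq:lowdeg}
\big(\E_1F-\E_0F\big)^2\le\frac{55\,mD}{n^2}\operatorname{Var}_0(F)
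\end{equation}
for every polynomial $F$ of degree at most $D$ in the entries of $\bA$ whose coefficients are arbitrary square-integrable functions of $\bm\psi$.
\end{theorem}

This rule corrupts at most $(p_\star+\kappa)m$ equations, except with probability $e^{-2\kappa^2m}$. A solver with vanishing error would distinguish $\PP_1$ from $\PP_0$ by testing its answer on held-out equations. By \eqref{eq:lowdeg}, polynomials of degree $o(n)$ cannot separate the two laws when $m=\cO(n)$, and those of polylogarithmic degree need $m\ge n^{2-o(1)}$.

\begin{remark}
Low-degree bounds are a standard form of evidence for hardness \cite{kwb}, but Theorem~\ref{thm:lower} is not a lower bound against all efficient algorithms. Also, the constant $C_\kappa$ in Theorem~\ref{thm:main} is exponential in a power of $1/\kappa$. The theorem identifies what can be achieved at linear order in samples and time. We do not claim that the initialization is practical with the parameters \eqref{eq:par}, and we report no simulations.
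\end{remark}

\section{Proofs}\label{sec:proof}

Adaptive outliers are handled through the $1$-Lipschitz function $J(t):=t_+-(|t|-1)_+$. It satisfies $t_+\ge J(t)$ and $-t_-\ge J(t)-1$. Hence, for all real $t_1,\ldots,t_m$ and every set $\cC$,
\begin{equation}\label{eq:J}
\sum_{i\notin\cC}(t_i)_+-\sum_{i\in\cC}(t_i)_-\ \ge\ \sum_{i=1}^mJ(t_i)-|\cC| .
\end{equation}
Define
\[
Q(u,v):=\frac{u^2-v^2-1}{\omega(v)},\qquad \hat Q:=\min\{Q,5/\kappa\},\qquad Q_b:=Q(g+b,b)=\frac{g^2-1+2bg}{\omega(b)} .
\]
The following inequality is the core of the argument. The value $b=0$ corresponds to the first round of the initialization, and other values arise in later rounds.

\begin{lemma}\label{lem:key}
One has $0.9926<c_\star<1$ and $0.225<p_\star<0.227$. For every $b\in\R$,
\[\E J(Q_b)\ge p_\star,\]
with equality at $b=0$. Moreover, $\E J(5g/6)\ge p_\star$.
\end{lemma}

The next lemma collects everything that is needed from $\bA$.

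\begin{lemma}\label{lem:event}
The function $\hat Q$ is $K$-Lipschitz on $\R^2$. There are $c_0,c_1$ as in Theorem~\ref{thm:main} such that, for $m\ge c_1n$, the following hold together with probability at least $1-e^{-c_0m}$.
\begin{itemize}
\item[(a)] $\|\bA\|\le2\sqrt m$.
\item[(b)] For every unit $\bh$ and $s\in\{\kappa/10,\kappa^2/320\}$, at most $2.5sm$ indices satisfy $|\ba_i^\T\bh|\le s$.
\item[(c)] For every $\bV\in\R^{n\times k}$ with orthonormal columns, $\frac1m\sum_i\big|\|\bV^\T\ba_i\|^2-k\big|\le3\sqrt k$.
\item[(d)] For every $\bh$ and every admissible $\cC$, $\ \sum_{i\notin\cC}|\ba_i^\T\bh|-\sum_{i\in\cC}|\ba_i^\T\bh|\ge\frac32\kappa m\|\bh\|$.
\item[(e)] For every $\bV\in\R^{n\times2}$ with $\|\bV\|_F\le2K/\rho$, and each pair $(F,\mathcal I)$ among $(J\circ\hat Q,[m])$, $(\hat Q_+,[m]\setminus\cC_0)$, and $(\hat Q_-,\cC_0)$,
\[\Big|\frac1m\sum_{i\in\mathcal I}\big(F(\bV^\T\ba_i)-\E F(\bV^\T\ba_i)\big)\Big|\le\frac\kappa{100}.\]
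\end{itemize}
\end{lemma}

For the proof of Theorem~\ref{thm:main}, fix a matrix $\bA$ with properties (a)--(e). Set $c_2:=\kappa\rho/(200K^2)$, and let $\bx$, $\cC$, and $\bm\psi$ be as in the theorem.

\begin{lemma}\label{lem:median}
For every $\bz\in\R^n$,
\begin{equation}\label{eq:median}
\frac\kappa{10}\dist(\bz,\bx)-\frac{4\bar\eta}\kappa\ \le\ R(\bz)\ \le\ \frac{2\dist(\bz,\bx)+\bar\eta}{\kappa}.
\end{equation}
\end{lemma}

Since $c_2\le\kappa^2/80$, this gives $\kappa\|\bx\|/20\le R(\bm0)\le3\|\bx\|/\kappa$. In particular, Step 2 returns $\bm0$ exactly when $\bx=\bm0$. From now on $\bx\ne\bm0$.

\subsection{Constant relative error by the conditioned initialization}

\begin{proposition}\label{prop:init}
With probability at least $1-\delta$ over the matrices $\bm\Xi$, one has $\dist(\bz_0,\bx)\le\rho_0\|\bx\|$.
\end{proposition}

In this subsection $\bx$ and the noise are divided by $r$ along with $\bm\psi$. Thus
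\begin{equation}\label{eq:scale}
1/K\le\|\bx\|\le K,\qquad \bar\eta\le\kappa\rho/(200K).
\end{equation}
Say that $\bz$ is \emph{good with remainder $\bar\sigma$} if $\|\bz\|\le K$ and there is a vector $\bar\bz$ such that
\[
\bar\bz\perp\bx-\bar\bz,\qquad \|\bx-\bar\bz\|=\bar\sigma,\qquad \|\bz-\bar\bz\|\le\tau .
\]
In that case $\|\bar\bz\|\le K$ and $\bar\sigma\le K$. The first of the next two lemmas says that $\bM$ separates $\bx$ from a good vector. The second says that the computed subspace captures all directions in which $\bM$ is large.

\begin{lemma}\label{lem:sep}
Let $\bz$ be good with remainder $\bar\sigma\ge\rho$, and let $\sigma\in\Sigma$ satisfy $|\sigma-\bar\sigma|\le\tau$. Then $\bM=\bM(\bz,\sigma)$ obeys
\[\bx^\T\bM\bx-\bz^\T\bM\bz\ge\kappa\rho^2/5 .\]
\end{lemma}

\begin{lemma}\label{lem:power}
For any $\bz$ and $\sigma>0$, the matrix $\bM=\bM(\bz,\sigma)$ has $\|\bM\|\le8$. With probability at least $1-\delta/N$ over $\bm\Xi$, every $\by\perp\cW(\bz,\sigma)$ satisfies $\by^\T\bM\by\le3\theta\|\by\|^2$.
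\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:init}]
The vector $\bm0\in\cL_0$ is good with remainder $\|\bx\|$. Suppose that $\bz\in\cL_l$, with $l<N$, is good with remainder $\bar\sigma\ge\rho$. Choose $\sigma\in\Sigma$ within $\tau$ of $\bar\sigma$, and assume that the event of Lemma~\ref{lem:power} occurs for this pair. Let $\bw$ be the orthogonal projection of $\bx$ onto $\cW(\bz,\sigma)$, and put $\by=\bx-\bw$. Because $\bM\bz\in\cW(\bz,\sigma)$, we have $\by^\T\bM\bz=0$. The vectors $\by,\bw,\bz$ have norm at most $K$, so Lemmas~\ref{lem:sep} and~\ref{lem:power} give
\begin{align*}
\frac{\kappa\rho^2}5\le\bx^\T\bM\bx-\bz^\T\bM\bz
&=\by^\T\bM\by+2\by^\T\bM(\bw-\bz)+(\bw+\bz)^\T\bM(\bw-\bz)\\
&\le3\theta K^2+32K\|\bw-\bz\| .
\end{align*}
As $3\theta K^2=\kappa\rho^2/10$, it follows that $\|\bw-\bz\|\ge\gamma$. Since $\by\perp\bw-\bz$,
\[
\|\by\|^2=\|\bx-\bz\|^2-\|\bw-\bz\|^2\le(\bar\sigma+\tau)^2-\gamma^2\le\bar\sigma^2+3K\tau-\gamma^2=\bar\sigma^2-\frac{\gamma^2}2 .
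\]
The list $\cL_{l+1}$ contains a vector within $\tau$ of $\bw$, and that vector is good with remainder $\|\by\|$.

Follow one such chain of good vectors from $\bm0$. It uses Lemma~\ref{lem:power} at most $N$ times, each time with a fresh $\bm\Xi$, so all the required events occur with probability at least $1-\delta$. Since $N\gamma^2/2\ge K^2$, the remainder falls below $\rho$ at some level $l\le N$. The corresponding vector is within $\rho+\tau\le2\rho$ of $\bx$. The upper bound in \eqref{eq:median} then gives $R(\bz_0)\le(4\rho+\bar\eta)/\kappa$. The lower bound and \eqref{eq:scale} give
\[
\dist(\bz_0,\bx)\le\frac{40\rho+50\bar\eta}{\kappa^2}\le\frac{90\rho}{\kappa^2}=\frac{\rho_0}K\le\rho_0\|\bx\| .\qedhere
\]
\end{proof}

\subsection{Exact recovery from corrupted data}

We return to the original scale and put $\Delta:=80\bar\eta/\kappa^2$.

\begin{proposition}[Local contraction]\label{prop:local}
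Let $d:=\dist(\bz,\bx)\le\rho_0\|\bx\|$, and let $\bz^+$ be the result of applying \eqref{eq:iter} to $\bz$. Then
\[\dist(\bz^+,\bx)\le\max\big\{(1-\kappa^4/600)\,d,\ 2\Delta\big\}.\]
\end{proposition}

\begin{proof}
Choose the sign of $\bx$ so that $\bh=\bz-\bx$ has norm $d$. Let $\mathcal B:=\{i:|\ba_i^\T\bh|\ge|\ba_i^\T\bx|\}$ and $s=\kappa^2/320$. Each $i\in\mathcal B$ has $|\ba_i^\T\bx|\le s\|\bx\|$ or $|\ba_i^\T\bh|>s\|\bx\|$. Properties (a) and (b), with the Cauchy--Schwarz inequality, yield
\[
\frac{|\mathcal B|}m\le2.5s+\frac{4\rho_0^2}{s^2}\le\frac{\kappa^2}{64},\qquad
\frac1m\sum_{i\in\mathcal B}|\ba_i^\T\bh|\le\frac{\kappa d}4 .
\]
For $i\notin\mathcal B\cup\cC$, the numbers $\ba_i^\T\bz$ and $\ba_i^\T\bx$ have the same nonzero sign. With $t_i=\sgn(\ba_i^\T\bx)\,\ba_i^\T\bh$, the $i$-th term of $m\langle\partial\ell(\bz),\bh\rangle$ is then $t_i\sgn(t_i-\eta_i)\ge|t_i|-2|\eta_i|$. Every other term is at least $-|\ba_i^\T\bh|$. By (d),
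\begin{equation}\label{eq:reg}
\langle\partial\ell(\bz),\bh\rangle\ge\tfrac32\kappa d-\tfrac12\kappa d-2\bar\eta=\kappa d-2\bar\eta .
\end{equation}
Also $\|\partial\ell(\bz)\|\le2$ by (a). Write $\mu=\kappa^2R(\bz)/12$ for the step size.

If $d\ge\Delta$, then \eqref{eq:median} gives $\kappa^3d/240\le\mu\le\kappa d/4$, and the right side of \eqref{eq:reg} is at least $0.9\kappa d$. Therefore
\[
\|\bz^+-\bx\|^2\le d^2-1.8\mu\kappa d+4\mu^2\le d^2-0.8\mu\kappa d\le\Big(1-\frac{\kappa^4}{300}\Big)d^2 .
\]
If $d<\Delta$, then \eqref{eq:median} gives $\mu\le\kappa\Delta/4$, and $\|\bz^+-\bx\|\le d+2\mu\le2\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The choice of $c_2$ ensures $2\Delta\le\rho_0\|\bx\|$. On the event of Proposition~\ref{prop:init}, Proposition~\ref{prop:local} therefore applies to every iterate. By induction,
\[\dist(\bz_t,\bx)\le\max\{\rho_0(1-\kappa^4/600)^t\|\bx\|,\,2\Delta\},\]
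which implies \eqref{eq:main}.

Each net has at most $(1+2K\sqrt{k+2}/\tau)^{k+2}$ points, and $k$, $N$, and $|\Sigma|$ are bounded by polynomials in $1/\kappa$. The total number of candidates and of pairs $(\bz,\sigma)$ is thus at most exponential in a power of $1/\kappa$, independently of $m$ and $n$. The matrices $\bM$ are never formed. A product of $\bM$ with a vector takes $\cO(mn)$ operations, and each pair requires $kL+1$ such products and an orthonormalization costing $\cO(nk^2)$. Evaluating $R$ or $\partial\ell$ takes $\cO(mn)$ operations, using linear-time selection for the median. This gives the stated costs.
\end{proof}

\subsection{The barrier at $p_\star$}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $q(t)=t^2-1$, and let $\pi$ be the measure with density $|q|\varphi$. Partition the line into
\[
H_+=\{q>c_\star\},\quad G_+=\{0<q\le c_\star\},\quad G_-=\{-c_\star\le q\le0\},\quad H_-=\{q<-c_\star\}.
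\]
Since $\E q(g)=0$, each of $H_+\cup G_+$ and $H_-\cup G_-$ carries half the mass of $\pi$. By \eqref{eq:pstar}, so does $H_+\cup H_-$. Hence $\pi(H_+)=\pi(G_-)$ and $\pi(H_-)=\pi(G_+)$.

Given $g=\ba^\T\bx$, report $\psi=|g|$ if $g\in G_+\cup G_-$. If $g\in H_\pm$, report $\psi=|g'|$, where $g'$ is drawn from the normalized restriction of $\pi$ to $G_\mp$. The equation is corrupted with probability $p_\star$. For every bounded measurable $f$,
\[
\E[f(\psi)q(g)]=\Big(1-\frac{\pi(H_-)}{\pi(G_+)}\Big)\int_{G_+}f(|t|)\,d\pi(t)-\Big(1-\frac{\pi(H_+)}{\pi(G_-)}\Big)\int_{G_-}f(|t|)\,d\pi(t)=0 .
\]
Let $h_l$ be the orthonormal Hermite polynomials, and set $\zeta_l(\psi)=\E[h_l(g)\,|\,\psi]$ and $\lambda_l=\E\zeta_l^2\le1$. We have shown that $\lambda_2=0$. The rule is even in $g$, so $\lambda_l=0$ for odd $l$ as well.

Expand $F=\sum_{|\alpha|\le D}F_\alpha(\bm\psi)h_\alpha(\bA)$ in the product Hermite basis, and let $e_\alpha(\bm\psi)=\E_1[h_\alpha(\bA)\,|\,\bm\psi]$. Then $\E_1F-\E_0F=\sum_{\alpha\ne0}\E[F_\alpha e_\alpha]$, while $\operatorname{Var}_0(F)\ge\sum_{\alpha\neq0}\E F_\alpha^2$. By the Cauchy--Schwarz inequality, it suffices to bound $S:=\sum_{1\le|\alpha|\le D}\E e_\alpha^2$.

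For a single row and a multi-index $\beta$ of degree $l$, the Hermite generating function gives
\[\E[h_\beta(\ba)\,|\,\psi,\bx]=\zeta_l(\psi)\sqrt{l!/\beta!}\;\bx^\beta .\]
The equations are independent given $\bx$, and $\bm\psi$ is independent of $\bx$. Let $\bx'$ be an independent copy of $\bx$. The multinomial theorem now yields
\[
S=\sum_{2\le j\le D/2}b_j\,\E\langle\bx,\bx'\rangle^{2j},\qquad\text{where}\quad\sum_jb_js^j=\Big(1+\sum_{l\ge2}\lambda_{2l}s^l\Big)^m .
\]
For $0<s\le1/2$ we have $b_j\le s^{-j}e^{2ms^2}$. The hypotheses imply $j\le m/4$, so we may take $s=\sqrt{j/m}$. Furthermore,
\[\E\langle\bx,\bx'\rangle^{2j}=\frac{(2j-1)!!}{n(n+2)\cdots(n+2j-2)}\le\Big(\frac jn\Big)^j.\]
The $j$-th term of $S$ is therefore at most $(e^4mj/n^2)^{j/2}\le\vartheta^j$, where $\vartheta^2:=e^4mD/(2n^2)\le1/4$. Thus $S\le2\vartheta^2\le55mD/n^2$.
\end{proof}

\section{Conclusion}

Geometric convergence to the exact solution, from $\cO(n)$ Gaussian equations and in linear time, survives the adversarial replacement of any fraction of the data below $p_\star\approx0.2263$. It survives any fraction below $1/2$ when the locations are fixed in advance. The second threshold is optimal for all methods, and the first is matched by a low-degree lower bound. It remains open whether the cost of the initialization can be made polynomial in $1/\kappa$, and what the thresholds are for complex measurements or for corrupted measurement vectors.

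\appendix

\subsection{Proof of Lemma~\ref{lem:key}}

Write $c=c_\star$. An antiderivative of $(t^2-1)\varphi(t)$ is $-t\varphi(t)$. With $s=\sqrt{1-c}$, equation \eqref{eq:pstar} becomes
\[
s\varphi(s)+\sqrt{2-s^2}\,\varphi\big(\sqrt{2-s^2}\big)=\varphi(1)=0.24197\ldots
\]
The left side equals $0.2417\ldots$ at $s=0.085$ and $0.2421\ldots$ at $s=0.086$. The left side of \eqref{eq:pstar} is strictly monotone in $c$, so the unique solution has $0.085<s<0.086$. This gives the stated bounds on $c$ and on $p_\star=1-2\bar\Phi(s)+2\bar\Phi(\sqrt{2-s^2})$.

By symmetry, assume $b\ge0$.

\emph{The case $b=0$.} Here $Q_0=(g^2-1)/c$, and \eqref{eq:pstar} says that $\E(Q_0)_+=\E[|Q_0|\mathbf 1_{\{|Q_0|>1\}}]$. Hence $\E J(Q_0)=\PP(|Q_0|>1)=p_\star$.

\emph{The case $0<b\le1$.} Put $u=1+b^2$ and $Y=(g+b)^2/u$, so that $\E Y=1$ and $Q_b=(Y-1)/c$. For $y>0$ let $\Pi(y)=\E(y-Y)_+$. Since $\E(Y-y)_+=\Pi(y)+1-y$,
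\begin{equation}\label{eq:put}
c\,\E J(Q_b)=c+\Pi(1)-\Pi(1+c)-\Pi(1-c).
\end{equation}
With $r=\sqrt{yu}$, we have $\Pi(y)=\int_{-r}^r(y-t^2/u)\varphi(t-b)\,dt$, and the integrand vanishes at both endpoints. Differentiating in $b$ and integrating by parts gives
\begin{align*}
\partial_b\Pi(y)&=\frac2{u^2}\int_{-r}^r(bt^2-ut)\varphi(t-b)\,dt
=\frac2{u^2}\Big[(1-bt)\varphi(t-b)\Big]_{t=-r}^{t=r}
=-\frac{4\varphi(b)}{u^2}\Lambda(y),
\end{align*}
where $\Lambda(y):=e^{-yu/2}H(b\sqrt{yu})$ and $H(t):=t\cosh t-\sinh t$. The power series of $H$ has nonnegative coefficients and starts with $t^3/3$. So $\Lambda>0$, and $H(t)/t^3$ is increasing for $t>0$. As $u\le2$,
\[
\frac{\Lambda(1+c)}{\Lambda(1)}\ge(1+c)^{3/2}e^{-cu/2}\ge(1+c)^{3/2}e^{-c}\ge1 .
\]
The last step uses $\log(1+c)\ge c\log2$ and $\frac32\log2>1$. By \eqref{eq:put}, the derivative of $\E J(Q_b)$ is a positive multiple of $\Lambda(1+c)+\Lambda(1-c)-\Lambda(1)>0$. Hence $\E J(Q_b)\ge\E J(Q_0)$.

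\emph{The case $b>1$.} For $Z=\alpha g+\beta(g^2-1)$, the bound $\E Z_+\ge\E[Z\mathbf 1_{\{g>1/4\}}]$ gives
\[
\E J(Z)\ge\Psi(\alpha,\beta):=\varphi(\tfrac14)\big(\alpha+\tfrac\beta4\big)-\E(|Z|-1)_+ .
\]
The function $\Psi$ is concave. The coefficients of $Q_b$ are
\[
\frac{(2b,1)}{\omega(b)}=\frac{2c}{\omega(b)}\Big(\frac1c,\frac1{2c}\Big)+\frac{\frac{12}5(b-1)}{\omega(b)}\Big(\frac56,0\Big),
\]
which is a convex combination by \eqref{eq:omega}. It is therefore enough to check the two endpoints. First,
\[
\Psi(\tfrac56,0)=\tfrac56\big[\varphi(\tfrac14)-2\varphi(\tfrac65)\big]+2\bar\Phi(\tfrac65)=0.2287\ldots>p_\star ,
\]
which also proves the last assertion of the lemma. Second, for $Z=g+(g^2-1)/2=(g+1)^2/2-1$, we have $|Z|>1$ exactly when $g>1$ or $g<-3$. So
\[
\Psi(1,\tfrac12)=\tfrac98\varphi(\tfrac14)-\tfrac32\varphi(1)-\tfrac12\varphi(3)+\bar\Phi(1)+\bar\Phi(3)=0.2298\ldots
\]
The event $|Z|>c$ forces $|g+1|>1.99$ or $|g+1|<0.15$, and so has probability below $1/4$. Using $(|Z|-c)_+\le(|Z|-1)_++(1-c)\mathbf 1_{\{|Z|>c\}}$, we obtain
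\[
\Psi\Big(\frac1c,\frac1{2c}\Big)\ge\frac1c\Big[\Psi(1,\tfrac12)-\frac{1-c}4\Big]>0.2279>p_\star .
\]
This completes the proof.

\subsection{Proof of Lemma~\ref{lem:event}}

Put $T_0=5/\kappa\ge25$. The function $\omega$ is continuous, with $\omega(v)\ge\max\{0.99,(1+|v|)/2\}$ and $|\omega'|\le12/5$ almost everywhere. On the region $Q<T_0$ we have $|u|\le\sqrt{T_0\omega}+1+|v|$ and $Q\ge-4\omega$. There,
\[
|\partial_uQ|=\frac{2|u|}\omega\le2.1\sqrt{T_0}+4\le T_0,\qquad
|\partial_vQ|\le\frac{2|v|}\omega+\frac{12}5\frac{|Q|}\omega\le3T_0 .
\]
Thus $\hat Q$ is Lipschitz with constant $4T_0=K$.

Property (a) fails with probability at most $e^{-m/8}$ when $m\ge4n$, because $\PP(\|\bA\|>\sqrt m+\sqrt n+t)\le e^{-t^2/2}$ \cite{vershynin}. The other properties follow from one uniform law of large numbers. Let $B,G\ge1$ and $0<\epsilon<1$, fix $\mathcal I\subseteq[m]$, and let $F:\R^d\to\R$ satisfy
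\[|F(\bm u)-F(\bm u')|\le G(1+\|\bm u\|+\|\bm u'\|)\|\bm u-\bm u'\|.\]
For $\bV\in\R^{n\times d}$ with $\|\bV\|_F\le B$, set $X(\bV)=\frac1m\sum_{i\in\mathcal I}\big(F(\bV^\T\ba_i)-\E F(\bV^\T\ba_i)\big)$. Below, $C$ and $c'$ denote absolute constants.

The summands have subexponential norm at most $CGB^2$. Bernstein's inequality \cite[Proposition 5.16]{vershynin} gives $\PP(|X(\bV)|>\epsilon/2)\le2\exp(-c'm\epsilon^2/(G^2B^4))$. When (a) holds, the Cauchy--Schwarz inequality shows that $X$ is $CGB$-Lipschitz in the Frobenius norm. A net of the ball with spacing $\epsilon/(2CGB)$ then gives
\[
\PP\Big(\text{(a) holds and }\sup_{\bV}|X(\bV)|>\epsilon\Big)\le2\Big(1+\frac{4CGB^2}\epsilon\Big)^{nd}\exp\Big(-\frac{c'm\epsilon^2}{G^2B^4}\Big).
\]
We apply this a fixed number of times, with $d,B,G,1/\epsilon$ polynomially bounded in $1/\kappa$. This yields constants $c_0,c_1$ of the required size.

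Property (e) is a direct application. For (b), use the piecewise linear function that equals $1$ on $[-s,s]$ and vanishes outside $[-2s,2s]$. Its Gaussian mean is at most $1.2s$, and we take $\epsilon=s$. For (c), use $F(\bm u)=|\|\bm u\|^2-k|$, whose mean is at most $\sqrt{2k}$, with $\epsilon=1/2$.

For (d), let $\|\bh\|=1$. If $\cC=\cC_0$, the left side divided by $m$ has mean at least $2\kappa\,\E|g|>1.59\kappa$. Apply the uniform law to $F(t)=|t|$ on $\cC_0$ and on its complement, with $\epsilon=\kappa/25$. If $|\cC|\le(p_\star-\kappa)m$, add the inequalities \eqref{eq:J} for $t_i=\frac56\ba_i^\T\bh$ and for $-t_i$:
\[
\frac5{6m}\Big(\sum_{i\notin\cC}|\ba_i^\T\bh|-\sum_{i\in\cC}|\ba_i^\T\bh|\Big)\ge\frac1m\sum_{i=1}^m\big(J(t_i)+J(-t_i)\big)-2(p_\star-\kappa).
\]
The right side does not involve $\cC$, and its mean is at least $2\kappa$ by Lemma~\ref{lem:key}. The uniform law with $\epsilon=\kappa/2$ finishes the proof.

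\subsection{Proof of Lemma~\ref{lem:median}}

Every admissible set has $|\cC|\le(\frac12-\kappa)m$. Let $d=\dist(\bz,\bx)$ and
\[e_i:=\big||\ba_i^\T\bz|-|\ba_i^\T\bx|\big|=\min\{|\ba_i^\T(\bz-\bx)|,|\ba_i^\T(\bz+\bx)|\}.\]
For $i\notin\cC$, the $i$-th residual differs from $e_i$ by at most $|\eta_i|$.

By (a), $\frac1m\sum_{i\notin\cC}(e_i+|\eta_i|)\le2d+\bar\eta$. So at most $\kappa m$ indices outside $\cC$ have a residual above $(2d+\bar\eta)/\kappa$. At least $m/2$ residuals are therefore at most this value, which is the upper bound.

By (b), applied to the directions of $\bz-\bx$ and $\bz+\bx$, at most $\kappa m/2$ indices have $e_i<\kappa d/10$. At most $\kappa m/4$ indices outside $\cC$ have $|\eta_i|>4\bar\eta/\kappa$. Counting $\cC$ as well, fewer than $m/2$ residuals lie below $\kappa d/10-4\bar\eta/\kappa$. This is the lower bound.

\subsection{Proof of Lemma~\ref{lem:sep}}

Let $\bV=[\bx~~\bz]/\sigma$ and $(u_i,v_i)=\ba_i^\T\bV$, and write $\hat Q_i=\hat Q(u_i,v_i)$. Let $\chi_i$ be the indicator in \eqref{eq:M}. It equals $1$ exactly when $\hat Q(\psi_i/\sigma,v_i)>0$. Since $\hat Q$ is $K$-Lipschitz and even in its first argument, $|\hat Q(\psi_i/\sigma,v_i)-\hat Q_i|\le K|\eta_i|/\sigma$ for $i\notin\cC$. Consequently,
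\[
\chi_i\hat Q_i\ge(\hat Q_i)_+-\frac{2K|\eta_i|}\sigma\quad(i\notin\cC),\qquad \chi_i\hat Q_i\ge-(\hat Q_i)_-\quad(i\in\cC).
\]
Using $Q\ge\hat Q$, $\sigma\ge\rho$, and \eqref{eq:scale}, we get
\begin{equation}\label{eq:S}
S:=\frac1m\sum_{i=1}^m\chi_iQ(u_i,v_i)\ge\frac1m\Big(\sum_{i\notin\cC}(\hat Q_i)_+-\sum_{i\in\cC}(\hat Q_i)_-\Big)-\frac\kappa{100}.
\end{equation}
Put $p=|\cC|/m$. Define $F=J\circ\hat Q-p$ if $p\le p_\star-\kappa$. Otherwise $\cC=\cC_0$, and we define $F=(1-p)\hat Q_+-p\hat Q_-$. In both cases $F$ is $K$-Lipschitz. By \eqref{eq:S}, property (e), and \eqref{eq:J} in the first case,
\[S\ge\E F(\bV^\T\ba)-3\kappa/100,\]
where $\ba$ is a fresh standard Gaussian vector.

Let $\bar\bV=[\bx~~\bar\bz]/\bar\sigma$. Then $\|\bV-\bar\bV\|_F\le3K\tau/\rho^2$, so replacing $\bV$ by $\bar\bV$ changes the expectation by at most $3K^2\tau/\rho^2\le\kappa/100$. Because $\bar\bz\perp\bx-\bar\bz$, we have $\bar\bV^\T\ba=(g+b,b)$, where $g=\ba^\T(\bx-\bar\bz)/\bar\sigma$ is standard normal and independent of $b=\ba^\T\bar\bz/\bar\sigma$. Condition on $b$.

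In the first case, $J\circ\hat Q=J\circ Q$, since $J$ is constant on $[1,\infty)$. Lemma~\ref{lem:key} shows that the conditional mean of $F$ is at least $p_\star-p\ge\kappa$.

In the second case, $\E Q_b=0$ gives $\E(Q_b)_-=\E(Q_b)_+\ge\E J(Q_b)\ge p_\star$. Also $\E Q_b^2=(2+4b^2)/\omega(b)^2\le3$, and $(t-5/\kappa)_+\le\kappa t^2/20$ for all $t$. The conditional mean of $F$ is therefore at least $(1-2p)p_\star-3\kappa/20\ge0.3\kappa$.

In either case $S\ge0.3\kappa-0.04\kappa\ge\kappa/4$. By the definition of $\bM$,
\[
\bx^\T\bM\bx-\bz^\T\bM\bz=\sigma^2S-\Big(\frac1m\sum_if_i\Big)\big(\|\bx\|^2-\|\bz\|^2-\sigma^2\big).
\]
Since $0\le f_i\le2$ and $\|\bx\|^2=\|\bar\bz\|^2+\bar\sigma^2$, the last term is at most $8K\tau\le\kappa\rho^2/20$ in absolute value. The claim follows from $\sigma^2S\ge\kappa\rho^2/4$.

\subsection{Proof of Lemma~\ref{lem:power}}

Property (a) and $0\le f_i\le2$ give $-2\bI\preceq\bM\preceq8\bI$. If $k=n$, then $\cW(\bz,\sigma)=\R^n$ almost surely, and there is nothing more to prove. Otherwise, let the columns of $\bV$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\bM$. By (c),
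\[
k\,\lambda_k(\bM)\le\operatorname{tr}(\bV^\T\bM\bV)=\frac1m\sum_if_i\big(\|\bV^\T\ba_i\|^2-k\big)\le6\sqrt k ,
\]
so $\lambda_k(\bM)\le\theta$, whatever the data.

The rest is the usual analysis of randomized subspace iteration; see, e.g., \cite{hmt}. Put $\delta'=\delta/N$. By Markov's inequality, $\|\bm\Xi\|\le2n/\delta'$ with probability at least $1-\delta'/2$. The $k\times k$ matrix $\bV^\T\bm\Xi$ is standard Gaussian, so the distance from each of its rows to the span of the others is distributed as $|g|$. With probability at least $1-\delta'/2$ all these distances exceed $\delta'/(2k)$, and then $\|(\bV^\T\bm\Xi)^{-1}\|\le2k^{3/2}/\delta'$. Assume that both bounds hold.

Write $\bm B=\bM+3\bI\succ\bm0$. Let $\bw$ be a unit vector in the span of the eigenvectors of $\bM$ with eigenvalues at least $2\theta$. This span lies in the range of $\bV$. The vector
\[\bw':=\bm B^L\bm\Xi\,(\bV^\T\bm\Xi)^{-1}\bV^\T\bm B^{-L}\bw\]
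belongs to $\cW(\bz,\sigma)$, and its projection onto the range of $\bV$ is $\bw$. On the orthogonal complement of that range, $\bm B$ has norm at most $3+\theta$. Hence, by the choice of $L$,
\[
\|\bw'-\bw\|\le\Big(\frac{3+\theta}{3+2\theta}\Big)^L\frac{4n^3}{\delta'^2}\le e^{-L\theta/4}\,\frac{4n^3}{\delta'^2}\le\sqrt{\theta/8}.
\]
If $\by\perp\cW(\bz,\sigma)$, then $|\by^\T\bw|\le\sqrt{\theta/8}\,\|\by\|$ for every such $\bw$. Splitting $\by$ along the eigenspaces of $\bM$ gives $\by^\T\bM\by\le2\theta\|\by\|^2+8\cdot\frac\theta8\|\by\|^2=3\theta\|\by\|^2$.

\begin{thebibliography}{99}
\bibitem{taf} G.~Wang, G.~B. Giannakis, and Y.~C. Eldar, ``Solving systems of random quadratic equations via truncated amplitude flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1605.08285.
\bibitem{twf} Y.~Chen and E.~J. Cand\`es, ``Solving random quadratic systems of equations is nearly as easy as solving linear systems,'' \emph{Comm. Pure Appl. Math.}, vol.~70, 2017.
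\bibitem{rwf} H.~Zhang, Y.~Zhou, Y.~Liang, and Y.~Chi, ``A nonconvex approach for phase retrieval: Reshaped Wirtinger flow and incremental algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.
\bibitem{amp} Y.~Chen, Y.~Shen, and X.~Xu, ``Approximate message passing with random initialization for phase retrieval,'' arXiv:2608.01654, 2026.
\bibitem{andoni} A.~Andoni, D.~Hsu, K.~Shi, and X.~Sun, ``Correspondence retrieval,'' in \emph{Proc. COLT}, 2017.
\bibitem{szb} M.~J. Song, I.~Zadik, and J.~Bruna, ``On the cryptographic hardness of learning single periodic neurons,'' in \emph{Proc. NeurIPS}, 2021; arXiv:2106.10744.
\bibitem{hand} P.~Hand, ``PhaseLift is robust to a constant fraction of arbitrary errors,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~42, 2017.
\bibitem{hlx1} G.~Huang, S.~Li, and H.~Xu, ``Robust outlier bound condition to phase retrieval with adversarial sparse outliers,'' arXiv preprint, 2023.
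\bibitem{hlx2} G.~Huang, S.~Li, and H.~Xu, ``Adversarial phase retrieval via nonlinear least absolute deviation,'' arXiv preprint, 2023.
\bibitem{mtwf} H.~Zhang, Y.~Chi, and Y.~Liang, ``Provable non-convex phase retrieval with outliers: Median truncated Wirtinger flow,'' in \emph{Proc. ICML}, 2016; arXiv:1603.03805.
\bibitem{dong} H.~Dong, A.~Mazzetto, Y.~Cheng, and R.~Ge, ``Outlier-robust phase retrieval in nearly-linear time,'' preprint.
\bibitem{duchi} J.~C. Duchi and F.~Ruan, ``Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval,'' \emph{Inf. Inference}, vol.~8, 2019; arXiv:1705.02356.
\bibitem{kimlee} S.~Kim and K.~Lee, ``Robust phase retrieval by alternating minimization,'' arXiv preprint, 2024.
\bibitem{chenmeka} S.~Chen and R.~Meka, ``Learning polynomials in few relevant dimensions,'' in \emph{Proc. COLT}, 2020.
\bibitem{dikz} I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and N.~Zarifis, ``Robust learning of multi-index models via iterative subspace approximation,'' arXiv preprint, 2025.
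\bibitem{lms} P.~J. Rousseeuw, ``Least median of squares regression,'' \emph{J. Amer. Statist. Assoc.}, vol.~79, 1984.
\bibitem{ddp} D.~Davis, D.~Drusvyatskiy, and C.~Paquette, ``The nonsmooth landscape of phase retrieval,'' \emph{IMA J. Numer. Anal.}, vol.~40, 2020.
\bibitem{zheng} Z.~Zheng, N.~S. Aybat, S.~Ma, and L.~Xue, ``Adaptive algorithms for robust phase retrieval,'' arXiv preprint, 2024.
\bibitem{dmt} C.~Dwork, F.~McSherry, and K.~Talwar, ``The price of privacy and the limits of LP decoding,'' in \emph{Proc. STOC}, 2007.
\bibitem{dks} I.~Diakonikolas, D.~M. Kane, and A.~Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{Proc. FOCS}, 2017.
\bibitem{damian} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna, ``Computational-statistical gaps in Gaussian single-index models,'' in \emph{Proc. COLT}, 2024.
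\bibitem{kwb} D.~Kunisky, A.~S. Wein, and A.~S. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636, 2019.
\bibitem{vershynin} R.~Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' arXiv:1011.3027, 2010.
\bibitem{hmt} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol.~53, 2011.
\end{thebibliography}

\end{document}
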